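# Asymptotically sharp VC-dimension bounds for randomized robust controller synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of random plants needed to design a controller with nearly the best average performance is governed by the VC-dimension of an associated family of functions. For scalar plants of order $n$, and controllers of order $q$ that are polynomial of degree $\beta$ in $l$ parameters, Vidyasagar (2001) bounded the VC-dimension of robust stabilization by $2l\lg[4e(n+q)^2\beta]$, which grows like $4l\lg n$. Here this dimension is determined up to an additive constant. Fix a controller family with $d\ge1$ independent parameters, a parameter set with nonempty interior, and generically no pole–zero cancellation. It is shown that its VC-dimension over all strictly proper plants of order at most $n$ is $d(\lg n+\lg\lg n)+O(1)$. The same formula holds for multivariable stabilization, and for the P-dimension of scalar weighted $H_\infty$- and $H_2$-norm minimization. For scalar stabilization with an unknown plant distribution, large $n$ and small $\varepsilon,\delta$, it is further shown that $\Theta((d\lg n+\ln(1/\delta))/\varepsilon^2)$ plants are necessary and sufficient for accuracy $\varepsilon$ and confidence $1-\delta$. The necessity applies to every algorithm whose output has bounded order, however large the bound.

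*Keywords:* Robust control; Randomized algorithms; VC-dimension; Sample complexity; Gray codes

## 1. Introduction

Many robust synthesis problems are intractable in their worst-case form. One response is to draw plants at random and look for a controller that does well on the sample. Vidyasagar (2001) justified this procedure through the uniform convergence of empirical means. His central estimate (Theorem 4 of that paper) is

$$\text{VC-dim}\le 2l\lg[4e(n+q)^2\beta], \tag{1.1}$$

where $\lg$ is the binary logarithm. His Theorems 5 and 6 give bounds with the same growth, $4l\lg n$, for weighted $H_\infty$- and $H_2$-norms. The proofs apply a general theorem on Boolean combinations of polynomial inequalities (see Goldberg & Jerrum, 1995; Karpinski & Macintyre, 1997).

This method was applied to matrix problems by Vidyasagar and Blondel (2001), and to matrix inequalities by Chamanbaz et al. (2014). Koltchinskii et al. (2000) and Alamo, Tempo, and Camacho (2009) reduced the sample sizes by improving the probabilistic part of the argument. To our knowledge, the growth rate in (1.1) has not been improved, and no matching lower bound is known.

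The present paper establishes the following.

1. *The growth rate for each family.* For every regular family (Definition 1) with $d$ independent parameters, the VC-dimension over all plants of order at most $n$ is $d(\lg n+\lg\lg n)+O(1)$. Thus the coefficient $4l$ is replaced by $d\le l$, and the first two terms are exact (Theorem 1). This extends to multivariable stabilization and to the scalar $H_\infty$ and $H_2$ problems (Theorems 4 and 5).
2. *The best bound of the form* (1.1). For $q\le n$ and $n\to\infty$, the largest VC-dimension compatible with $n,q,l,\beta$ is asymptotic to $\min\{l\lg(n\beta),(2q+1)\lg n\}$ (Theorem 2). For the family of all controllers of order $q\ge1$, it is $\Theta(q\lg(n+q))$ for every $n\ge2$ (Theorem 3).
3. *A lower bound for synthesis.* In scalar stabilization with a regular family and an unknown plant distribution, no algorithm with output of bounded order avoids the factor $d\lg n$ (Theorem 6).

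The lower bounds let the plant range over all plants of the given order, and they use closed loops with very small stability margins. Narrower plant families may need fewer samples.

The upper bounds combine known tools. These are guardian maps (Saydy, Tits, & Abed, 1990) and the counting of connected cells rather than sign vectors, which Nguyen and Nguyen (2026) also use for hyperparameter tuning. The main new ingredient is a construction of plants whose stability reads one binary digit of one controller parameter. The closest antecedent we know is in D-decomposition theory, which gives bounds and extremal examples for the number of root-invariant regions of a single system with one or two parameters (Gryazina, 2004; Gryazina & Polyak, 2006).

## 2. The synthesis problem

A *plant of order $k$* is a pair of real polynomials $(u,v)$, with $u$ monic of degree $k$ and $\deg v<k$. We write $G=v/u$. Let $X_n$, $n\ge1$, be the set of plants of order at most $n$. A *controller of order $q$* is a pair $(a,b)$ with $\deg b\le\deg a=q$, written $K=b/a$. It *stabilizes* $G$ if

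$$\chi=ua+vb$$

is Hurwitz, that is, has all its zeros in the open left half-plane.

A *family* consists of controllers $K(y)=b(y,s)/a(y,s)$ of order $q$, for $y\in Y\subseteq\mathbb R^l$. Here $a,b$ are polynomials in $(y,s)$ of total degree at most $\beta\ge1$ in $y$. Put $N=n+q$.

Let $g_y(G)$ be $0$ if $K(y)$ stabilizes $G$ and $1$ otherwise, and let $\mathcal G_n=\{g_y:y\in Y\}$, regarded as functions on $X_n$. Its VC-dimension is the largest $m$ for which some $m$ plants receive all $2^m$ labelings; such plants are *shattered*. The plant families of Vidyasagar (2001) are subsets of $X_n$, so all upper bounds below apply to them.

**Definition 1.** Let $\kappa(y)\in\mathbb R^{2q+1}$ list the coefficients of $K(y)$ after $a$ is made monic. The *dimension* $d$ of the family is the generic rank of the Jacobian of $\kappa$. The family is *regular* if $d\ge1$, $Y$ has nonempty interior, and $a(y,\cdot),b(y,\cdot)$ are coprime for some $y\in Y$.

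For example, PID controllers with a fixed derivative filter form a regular family with $d=3$. The *full family* of order $q$ has $y=\kappa\in\mathbb R^{2q+1}$, so that $l=d=2q+1$ and $\beta=1$.

The lower bounds use only the following hypothesis.

**(H)** At some interior point $y_0$ of $Y$, the functions $\partial K/\partial y_k$ span a real vector space of dimension $d\ge1$, and $K(y_0)$ stabilizes a plant $G_0=v_0/u_0$ of order $n_0$.

**Lemma 1.** *A regular family satisfies* (H) *with $n_0=q$. The full family satisfies it with $n_0=0$.*

**Proof.** Coprimeness and maximal rank fail only on a proper algebraic subset, so both hold at some interior $y_0$. Make $a$ monic. A directional derivative of $K$ is $(a\dot b-b\dot a)/a^2$, with $\deg\dot a<q$. If it vanishes, then $a$ divides $\dot a$, so $\dot a=\dot b=0$. Hence the derivatives span a space of dimension $d$.

Coprimeness also gives a plant of order $q$ with $u_0a+v_0b=(s+1)^{2q}$. For the full family, take $K(y_0)=1/(s+1)^q$ and $(u_0,v_0)=(1,0)$. □

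For $t\ge2$, let $\lambda(t)\ge2$ be the largest solution of $2^\lambda=t\lambda$. Then $2^x\le tx$ implies $x\le\lambda(t)$, and the converse holds for $x\ge2$. For $t\ge4$ we have $\lg t\le\lambda(t)\le2\lg t$. Substituting this into $\lambda=\lg t+\lg\lambda$ gives

$$\lg t+\lg\lg t\le\lambda(t)\le\lg t+\lg\lg t+1,\qquad t\ge4. \tag{2.1}$$

## 3. A general approach to upper bounds

Two published results are needed.

- If $m\ge l$ real polynomials on $\mathbb R^l$ have degree at most $D$, the set where none vanishes has at most $(4eDm/l)^l$ connected components (Warren, 1968).
- For each real algebraic set $Z$ of dimension at most $d$ there is a constant $C_Z$ such that $\{z\in Z:\pi(z)\ne0\}$ has at most $C_ZD^d$ components whenever $\deg\pi\le D$, $D\ge1$ (Barone & Basu, 2012, Theorem 1.1).

Identify a controller $(a,b)$ with its coefficient vector $z\in\mathbb R^{2q+2}$.

**Definition 2.** Let $E$ be a set of controllers of order $q$, invariant under scaling of $z$. It is *$D$-guarded* if, for every finite set $F$ of controllers of order $q$, there is a polynomial $\pi(z)$ of degree at most $D$ such that (i) $\pi$ has no zero in $F$, and (ii) two members of $F$ in the same component of $\{\pi\ne0\}$ are both in $E$ or both outside $E$.

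Letting $\pi$ depend on $F$ allows degenerate closed loops to be handled by perturbation.

**Lemma 2.** *Suppose $E_1,\dots,E_m$ are $D$-guarded and the family realizes all $2^m$ patterns of membership in them. Then*

$$m\le\min\{l\lambda(4e\beta D),\ (2q+1)\lambda(4eD)\}.$$

*If $d\ge1$, then also $m\le d\lambda(CD)$, where $C$ depends only on the family.*

**Proof.** Let $F$ contain one controller for each pattern, and take the corresponding polynomials $\pi_1,\dots,\pi_m$. The $2^m$ parameter vectors lie in different components of the subset of $\mathbb R^l$ where no $\pi_i(z(y))$ vanishes. For $m\ge l$, Warren's theorem gives $2^{m/l}\le4e\beta D\,(m/l)$, so $m\le l\lambda(4e\beta D)$. For $m<l$ this is trivial. The same argument for the full family gives the second bound.

For the last bound, normalize the members of $F$ to be monic. They then lie in the Zariski closure $Z$ of $\kappa(Y)$, which has dimension at most $d$. Using $\pi_1\cdots\pi_m$ gives $2^m\le C_Z(mD)^d$, that is, $2^{m/d}\le C_Z^{1/d}dD\,(m/d)$. □

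**Lemma 3.** *The set of controllers stabilizing a plant in $X_n$ is $(N+1)$-guarded.*

**Proof.** Multiply $u$ and $v$ by a power of $s+1$ so that the plant has order $n$. Then $\chi$ has degree $N$, and its coefficients are linear in $z$. Let $\chi_N$ be its leading coefficient and $s_1,\dots,s_N$ its zeros. By Orlando's formula (Gantmacher, 1959, Ch. XV), the $N$th Hurwitz determinant of $\chi(s-\eta)$ is

$$\Delta=\pm2^{-N}\chi_N^N\prod_{i\le k}(s_i+s_k+2\eta).$$

Choose $\eta>0$ so small that, on $F$, $\Delta\ne0$ and $\chi(s-\eta)$ is Hurwitz exactly when $\chi$ is. Put $\pi=\chi_N\Delta$, which has degree at most $N+1$ in $z$. Where $\pi\ne0$, the polynomial $\chi(s-\eta)$ has degree $N$ and no zero on the imaginary axis. Whether it is Hurwitz is therefore constant on each component. □

## 4. A general approach to lower bounds

### 4.1. Adding lightly damped modes

Fix $\omega>0$. The *value* of a pair $(a,b)$ is $b(j\omega)/a(j\omega)$. The *critical point* of a plant is $-u(j\omega)/v(j\omega)$. Each is a point of the Riemann sphere, defined unless its numerator and denominator both vanish. We have $\chi(j\omega)\ne0$ exactly when both points are defined and distinct.

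A pair of real polynomials $(a,b)$ *strictly destabilizes* a plant if $\chi\not\equiv0$ and $\chi$ has a zero in the open right half-plane. This property persists under small changes of all the coefficients.

A *disc* is the image of an open half-plane under a Möbius map. A *chain starting at $c_0$* consists of discs $D_1,\dots,D_r$ and points $c_1,\dots,c_r$ such that $c_{k-1}$ and $c_k$ are distinct points of $\partial D_k$.

**Lemma 4.** *Let $D_1,\dots,D_r$ be a chain starting at the critical point of a plant $G$. Let $\mathcal S$ be a finite set of controllers that stabilize $G$ and have values outside $\bigcup\overline{D_k}$. Let $\mathcal U$ be a compact set of pairs of bounded degree, each of which strictly destabilizes $G$ or has its value in $\bigcup D_k$. Then some plant, of order $2r$ more than that of $G$, is stabilized by every member of $\mathcal S$ and strictly destabilized by every member of $\mathcal U$.*

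**Proof.** First let $r=1$; we show in addition that the new plant has critical point $c_1$. Take a Möbius map $\Phi$ sending $D_1$ onto the open right half-plane, $c_0$ to $\infty$, and $c_1$ to $0$. Since its pole is $c_0$, it can be written

$$\Phi(x)=\frac{\alpha+\alpha'x}{u(j\omega)+v(j\omega)x}.$$

Choose real polynomials $\tilde u,\tilde v$ of degree at most one with $\tilde u(j\omega)=-2j\omega\alpha$ and $\tilde v(j\omega)=-2j\omega\alpha'$. For $\eta>0$ set

$$u_\eta=(s^2+\omega^2)u+\eta\tilde u,\qquad v_\eta=(s^2+\omega^2)v+\eta\tilde v.$$

This is a plant of the required order, and its critical point is $-\alpha/\alpha'=c_1$. Its characteristic polynomial is $\chi_\eta=(s^2+\omega^2)\chi+\eta(\tilde ua+\tilde vb)$.

The expression $\eta^{-1}\chi_\eta(j\omega+\eta\zeta)$ is a polynomial in $\eta$, $\zeta$ and the coefficients of $a,b$. For a pair with value $x\ne c_0$, at $\eta=0$ it equals

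$$2j\omega\chi(j\omega)\,[\zeta-\Phi(x)].$$

This zero in $\zeta$ is simple. So for all small $\eta$ and all nearby pairs, $\chi_\eta\not\equiv0$ and $\chi_\eta$ has a zero $j\omega+\eta\zeta$ with $\zeta$ close to $\Phi(x)$.

If $x\in D_1$, this zero lies in the open right half-plane. If instead the pair strictly destabilizes $G$, its right half-plane zero persists, again for all small $\eta$ and nearby pairs. By compactness, all sufficiently small $\eta$ work for the whole of $\mathcal U$.

For a member of $\mathcal S$ we have $\operatorname{Re}\Phi(x)<0$, so the two zeros near $\pm j\omega$ lie in the open left half-plane. The leading coefficient of $\chi_\eta$ does not depend on $\eta$, so the other zeros tend to those of $\chi$. Thus $\chi_\eta$ is Hurwitz for small $\eta$.

For general $r$, the hypothesis gives a finite open cover of $\mathcal U$. Hence $\mathcal U=\mathcal U_0\cup\dots\cup\mathcal U_r$ with each part compact, where the members of $\mathcal U_0$ strictly destabilize $G$ and those of $\mathcal U_k$ have values in $D_k$. Apply the case $r=1$ successively, using $\mathcal U_0\cup\dots\cup\mathcal U_k$ at step $k$. □

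### 4.2. Separating the parameters by frequency

Let $T=\{0,\dots,H-1\}$. The next lemma finds a $d$-dimensional grid of controllers and $d$ frequency bands, each of which sees essentially one coordinate of the grid. The weights in the proof are the usual Newton polygon device for making one monomial dominate at a time.

**Lemma 5.** *Assume* (H), *and let $h>0$. There are points $y_t\in Y$, affine in $t\in T^d$, and nonempty open intervals $\Omega_1,\dots,\Omega_d\subset(0,\infty)$ with the following properties. Every $K(y_t)$ stabilizes $G_0$. For each $\omega\in\Omega_i$, some Möbius map sends the critical point of $G_0$ to $\infty$ and, for every $t$, sends the value of $K(y_t)$ to within $h$ of $t_i$.*

**Proof.** Write $K_0=K(y_0)$ and $a_0=a(y_0,\cdot)$. The directional derivatives of $K$ at $y_0$ are $\varphi/a_0^2$, where $\varphi$ ranges over a $d$-dimensional space of real polynomials. By Gaussian elimination, there are directions $e_1,\dots,e_d$ with numerators

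$$\varphi_k(s)=s^{\nu_k}(1+O(s)),\qquad\nu_1<\dots<\nu_d.$$

Put $p_k=\nu_d+1-\nu_k$, $\omega_k=\tau^{2p_k}$ and $w_k=\tau^{p_k^2}$. As $\tau\downarrow0$, the ratios

$$\rho_{ik}=\frac{w_k\varphi_k(j\omega_i)}{w_i\varphi_i(j\omega_i)}$$

satisfy $\rho_{ii}=1$ and $|\rho_{ik}|=(1+o(1))\tau^{(p_k-p_i)^2}$. Fix $\tau$ so small that $a_0(j\omega_i)\varphi_i(j\omega_i)\ne0$ and $|\sum_kt_k\rho_{ik}-t_i|<h$ for all $i$ and $t$.

For $\eta>0$ let $y_t=y_0+\eta\sum_kt_kw_ke_k$ and $\zeta_i=\eta w_i\varphi_i(j\omega_i)/a_0(j\omega_i)^2$. For $\omega$ near $\omega_i$ define

$$\Phi_{i,\omega}(x)=\frac{x-K_0(j\omega)}{\zeta_i}\cdot\frac{u_0(j\omega)+v_0(j\omega)K_0(j\omega)}{u_0(j\omega)+v_0(j\omega)x}.$$

Because $K_0$ stabilizes $G_0$, this Möbius map is nondegenerate, and its pole is the critical point of $G_0$.

Take $\omega=\omega_i$, let $x$ be the value of $K(y_t)$, and let $\eta\to0$. The first factor tends to $\sum_kt_k\rho_{ik}$ and the second to $1$. So for small $\eta$ the required inequalities hold at $\omega_i$, the points $y_t$ lie in $Y$, and every $K(y_t)$ stabilizes $G_0$. Fix such an $\eta$. The finitely many strict inequalities persist on an interval $\Omega_i$ around $\omega_i$. □

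### 4.3. Plants that read one binary digit

A *run* of $S\subseteq T$ is a maximal set of consecutive integers in $S$.

**Lemma 6.** *Assume* (H). *There are points $y_t\in Y$, affine in $t\in T^d$, such that the following hold for every $i\le d$ and every $S\subseteq T$ with $r$ runs.*

(a) *Some plant of order $n_0+2r+2$ is stabilized by $K(y_t)$ when $t_i\notin S$, and strictly destabilized when $t_i\in S$.*

(b) *For any integers $R>Q\ge0$, there are $R$ pairs of plants $(G_k^0,G_k^1)$, of order at most $n_0+2r+8$, with two properties. First, $K(y_t)$ stabilizes all the $G_k^0$ when $t_i\notin S$, and all the $G_k^1$ when $t_i\in S$. Second, any controller of order at most $Q$ stabilizes both members of at most $Q$ pairs.*

**Proof.** Define a chain $\mathcal C(S)$ of $r+1$ discs, starting at $\infty$, as follows. Take $D_1=\{\operatorname{Im}x>1\}$ and $c_1=j$. For each run $\{p,\dots,p'\}$ in turn, append the bounded disc whose boundary passes through the current point, $p-\frac23$ and $p'+\frac23$. As the next point, take any other nonreal point of that circle.

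Every point of $S$ lies in a disc of $\mathcal C(S)$, and no point of $T\setminus S$ lies in the closure of one. The discs of $\mathcal C(S)$ and $\mathcal C(T\setminus S)$ together cover the interval $(-\frac23,H-\frac13)$.

Now extend $\mathcal C(S)$ by three discs to a chain $\mathcal C^+(S)$. The first is the exterior of the circle through the current point, $-\frac12$ and $H-\frac12$. The discs of the two chains then cover $\mathbb R\cup\{\infty\}$. The uncovered set is compact, and so lies in $\{|\operatorname{Im}x|>h'\}$ for small $h'>0$. Take the next point on this circle with imaginary part $h'$. Append $\{\operatorname{Im}x>h'\}$ with next point $\infty$, and then $\{\operatorname{Im}x<-h'\}$ with last point $-jh'$.

The closures of the three new discs miss $T$, and the discs of $\mathcal C^+(S)$ and $\mathcal C(T\setminus S)$ cover the sphere.

No point of $T$ lies on the boundary of any of these finitely many discs, for any $S$. Apply Lemma 5 with $h$ smaller than the distance from $T$ to all the boundaries. At any $\omega\in\Omega_i$, the chains pull back under $\Phi_{i,\omega}$ to chains starting at the critical point of $G_0$. Lemma 4, applied to the pullback of $\mathcal C(S)$, proves (a).

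For (b), choose distinct $\omega^{(1)},\dots,\omega^{(R)}\in\Omega_i$. Let $\Sigma$ be the unit sphere in the space of pairs of real polynomials of degree at most $Q$. For $(a,b)\in\Sigma$, at most $Q$ of the numbers

$$\theta_k(a,b)=|a(j\omega^{(k)})|+|b(j\omega^{(k)})|$$

vanish. The $(Q+1)$th smallest of them is continuous and positive on $\Sigma$, so it is at least some $\theta>0$. Thus each point of $\Sigma$ belongs to all but at most $Q$ of the compact sets $\Sigma_k=\{\theta_k\ge\theta\}$.

On $\Sigma_k$, the value at $\omega^{(k)}$ is defined and continuous. Since the two chains cover the sphere, $\Sigma_k$ is a union of two compact sets whose values lie in the pulled-back discs of $\mathcal C^+(S)$ and of $\mathcal C(T\setminus S)$, respectively. Apply Lemma 4 to each chain, with the corresponding compact set as $\mathcal U$. As $\mathcal S$, take $\{K(y_t):t_i\notin S\}$ and $\{K(y_t):t_i\in S\}$, respectively. This gives $G_k^0$ and $G_k^1$, and no member of $\Sigma_k$ stabilizes both. Each chain has at most $r+4$ discs, which gives the order bound. □

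It remains to choose the sets $S$ economically. Bhat and Savage (1996) proved that, for every $\mu\ge1$, there is a cyclic Gray code on $\mu$ bits in which each bit changes at most $2^\mu/\mu+2$ times. Index its words by $T=\{0,\dots,2^\mu-1\}$, starting from the zero word. Let $S_k$ be the set of indices at which bit $k$ equals $1$. Then

$$\text{all }2^\mu\text{ membership patterns in }S_1,\dots,S_\mu\text{ occur, and each }S_k\text{ has }r\text{ runs with }2r\le2^\mu/\mu+2. \tag{4.1}$$

## 5. Robust stabilization

### 5.1. A fixed controller family

**Theorem 1.**

(a) *For every family,*

$$\text{VC-dim}(\mathcal G_n)\le\min\{l\lambda(4e\beta(N+1)),\ (2q+1)\lambda(4e(N+1))\}. \tag{5.1}$$

(b) *If* (H) *holds and $n\ge n_0+6$, then*

$$\text{VC-dim}(\mathcal G_n)\ge d\lfloor\lambda(n-n_0-4)\rfloor. \tag{5.2}$$

(c) *For every regular family, as $n\to\infty$,*

$$\text{VC-dim}(\mathcal G_n)=d(\lg n+\lg\lg n)+O(1), \tag{5.3}$$

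*where the implied constant depends only on the family.*

**Remarks.** Since $\lambda(t)\le2\lg t$, the bound (5.1) is smaller than (1.1) whenever $N\ge2$. For the full family with $q=2$ and $n=36$, the bound (1.1) gives $139$, whereas Theorem 1 places the dimension between $40$ and $61$.

**Proof.** Part (a) follows from Lemmas 2 and 3.

For (b), put $\mu=\lfloor\lambda(n-n_0-4)\rfloor$. Apply Lemma 6(a) to each coordinate $i\le d$ and each set $S_k$ of (4.1). This gives $d\mu$ plants of order at most $n_0+2^\mu/\mu+4\le n$. The controller $K(y_t)$ labels the $\mu$ plants of coordinate $i$ with the Gray code word of index $t_i$. Since $t_1,\dots,t_d$ can be chosen independently, the plants are shattered.

For (c), Lemmas 2 and 3 give the upper bound $d\lambda(C(N+1))$. Combine this with (b), Lemma 1 and (2.1). □

### 5.2. Dependence on the controller order and degree

Let $V^*(n,q,l,\beta)$ be the largest value of $\text{VC-dim}(\mathcal G_n)$ over all families with the given $q,l,\beta$.

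**Theorem 2.** *Let $n\ge6$ and $\mu=\lfloor\lambda(n-4)\rfloor$. Then*

$$V^*\ge\min\{l(\mu+\lfloor\lg\beta\rfloor),\ (2q+1)\mu\}.$$

*Consequently, as $n\to\infty$, uniformly in $l$, $\beta$ and $q\le n$,*

$$V^*=(1+o(1))\min\{l\lg(n\beta),\ (2q+1)\lg n\}.$$

**Proof.** Put $L=2q+1$ and $p=\lfloor\lg\beta\rfloor$. By ignoring surplus parameters we may assume $l\le L$. Let $B=\min\{lp,(L-l)\mu\}$. Set $\mu_i=\mu$ for $i\le l$, and choose integers $\mu_{l+1},\dots,\mu_L\in[0,\mu]$ with sum $B$.

Apply Lemma 6(a) to the full family with $H=2^\mu$, using a $\mu_i$-bit code on coordinate $i$. Since $2^{\mu_i}/\mu_i\le2^\mu/\mu$ when $\mu_i\ge1$, the plants have order at most $n$. Thus the controllers with coefficient vectors $\kappa_t$, $0\le t_i<2^{\mu_i}$, shatter $l\mu+B$ plants in $X_n$. Extend $\kappa_t$ affinely to real $t$. Each labeling persists under small changes of $t$, so it suffices to find a polynomial map $t(y)$ on $\mathbb R^l$, of degree at most $\beta$, that passes close enough to all these grid points.

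Let $\psi_k$ be the polynomial of degree less than $2^p$ whose value at each of $0,\dots,2^p-1$ is the $k$th binary digit of that integer. Assign to the $B$ binary digits of $t_{l+1},\dots,t_L$ distinct pairs $(i,k)$ with $1\le i\le l$ and $1\le k\le p$. Define $t_{l+1}(y),\dots,t_L(y)$ by replacing each digit in their binary expansions by the corresponding $\psi_k(y_i)$. For $i\le l$ put

$$t_i(y)=\Lambda\prod_{h=0}^{2^p-1}(y_i-h).$$

Given a grid point $t$, choose integers $h_i\in[0,2^p)$ carrying the required digits. For large $\Lambda$, the equation $t_i(y)=t_i$ has a solution $y_i$ that tends to $h_i$ as $\Lambda\to\infty$. Then $t(y)\to t$. One large $\Lambda$ serves all the grid points, so $V^*\ge l\mu+B=\min\{l(\mu+p),L\mu\}$.

The asymptotic formula follows from (5.1) and (2.1). □

The next result shows that the controller order cannot be removed from the logarithm in (5.1).

**Theorem 3.** *For the full family, with absolute implied constants,*

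(a) $\text{VC-dim}(\mathcal G_n)=(2q+1)(\lg n+\lg\lg n+O(1))$ *whenever $n\ge\max\{6,q\}$;*

(b) $\text{VC-dim}(\mathcal G_n)=\Theta(q\lg(n+q))$ *for all $n\ge2$ and $q\ge1$.*

**Remarks.** The proof of (b) realizes unions of lines by controllers. That $k$-fold unions of simple sets can have VC-dimension of order $k\lg k$ is due to Eisenstat and Angluin (2007). The case needed here is proved directly.

**Proof.** Theorem 1 gives (a) and the upper bound in (b). It also gives a lower bound of order $q\lg n$ for $n\ge6$. The dimension is at least $1$, because the zero plant is stabilized exactly when $a$ is Hurwitz. So it remains to prove a lower bound of order $q\lg q$ for $n=2$ and large $q$.

Put $k=\lfloor q/2\rfloor$, $p=\lceil\lg(2k)\rceil$ and $B=\lfloor2k/p\rfloor$. Consider the $4kp$ stable plants

$$G_{i,h}=1/(is^2+s+h),\qquad1\le i\le p,\quad1\le h\le4k.$$

A *line* is a set $\{G_{i,\alpha+\gamma i}:1\le i\le p\}$, with integers $1\le\alpha\le2k$ and $1\le\gamma\le B$. At $\omega=\sqrt\gamma$ we have $1/G_{i,h}(j\omega)=h-\gamma i+j\omega$. So all the numbers $G_{i,h}(j\omega)$ lie on a circle $\Gamma$, and the line consists of the plants for which this number is $x=1/(\alpha+j\omega)$.

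We claim that any union of $k$ lines is exactly the set of these plants that some controller of order $q$ fails to stabilize. Since $\chi$ is symmetric in plant and controller, Lemma 4 can be used with their roles exchanged. Start with $K=0$ and treat the lines one at a time. After a small perturbation if necessary, the point $c=-a(j\omega)/b(j\omega)$ is defined and lies off $\Gamma$. Take a short arc of $\Gamma$ around $x$ whose closure contains no other value. The circle through $c$ and the ends of this arc bounds a disc that meets $\Gamma$ in the arc.

With this disc, Lemma 4 raises the controller order by two and strictly destabilizes the plants on the new line. Plants on earlier lines remain strictly destabilized, and all others remain stabilized. If $q$ is odd, finally multiply $a$ and $b$ by $s+1$. This proves the claim.

To count the unions, draw $k$ of the $2kB$ lines independently and uniformly. A draw contains a given plant with probability at most $1/(2k)$. Distinct lines share at most one plant, so an undrawn line can be covered only by $p$ different draws. A given line is therefore undrawn and covered with probability at most $k^p(2k)^{-p}\le1/(2k)$. The expected number of such lines is at most $B\le k$.

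Hence, with probability at least $\frac12$, the union contains at most $3k$ lines. Any such union arises from at most $(3k)^k$ sequences of draws. The number of distinct unions is thus at least

$$\tfrac12(2B/3)^k=2^{(1-o(1))kp}.$$

By Sauer's lemma, VC-dimension at most $V$ permits at most $(em/V)^V$ labelings of $m\ge V$ points. With $m=4kp$ and $V=kp/10$, this is $(40e)^{kp/10}<2^{0.7kp}$. So the dimension exceeds $kp/10$ for large $q$. □

### 5.3. Multivariable systems

Now let $K(y)$ be a $p\times p'$ transfer matrix, given by a realization with $q$ states whose entries are polynomials of degree at most $\beta$ in $y$. Let $X_n$ consist of all strictly proper state-space systems of compatible size with at most $n$ states. Stability means that the closed-loop state matrix is Hurwitz.

**Theorem 4.** *In this setting,*

$$\text{VC-dim}(\mathcal G_n)\le l\lambda\big(4e\beta(q+\min\{p,p'\})(N+1)\big).$$

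*Suppose also that $Y$ has nonempty interior, that the realization is minimal for some $y$, and that the derivatives $\partial K/\partial y_k$ generically span a space of dimension $d\ge1$. Then* (5.3) *holds.*

**Remarks.** For unconstrained static output feedback the dimension is therefore $pp'(\lg n+\lg\lg n)+O(1)$.

**Proof.** Let $A$ and $A_K$ be the two state matrices. The closed-loop characteristic polynomial is

$$\chi=\det(sI-A)\det(sI-A_K)\det(I+GK).$$

Let $z(y)$ list the coefficients of the products of $\det(sI-A_K)$ with the minors of $K$, including the empty minor $1$. By the Schur complement formula, each product is the determinant of a submatrix of the system matrix. It is therefore a polynomial of degree at most $q$ in $s$, and at most $\beta(q+\min\{p,p'\})$ in $y$.

By the Cauchy–Binet formula, $\chi$ is linear in $z$. The proofs of Lemmas 2 and 3 apply to this vector $z$ and give the stated bound.

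Near a generic point, the level sets of $y\mapsto K(y)$ have codimension $d$. The vector $z$ is constant on them, because minimal realizations of one transfer matrix are similar. So $z$ has generic rank at most $d$, and the bound $d\lambda(C(N+1))$ follows as well.

For the lower bound, take a generic interior point $y_0$. Let $G_0$ be a strictly proper observer-based compensator for $K(y_0)$, and let $\chi_0(y,s)$ be the characteristic polynomial of the loop $(G_0,K(y))$. The derivatives of $K(I+G_0K)^{-1}$ at $y_0$ are

$$(I+KG_0)^{-1}(\partial K/\partial y_k)(I+G_0K)^{-1},$$

so they span a space of dimension $d$. Write them over a common denominator, and let $\nu$ exceed the degrees of all numerators. Define vectors of stable filters by

$$h_i=\frac{s^{\nu(i-1)}}{(s+1)^{\nu p}}\quad(i\le p),\qquad h'_k=\frac{s^{\nu p(k-1)}}{(s+1)^{\nu pp'}}\quad(k\le p'),$$

and put $\tilde K=h^{\mathsf T}K(I+G_0K)^{-1}h'$. This is Kronecker's substitution: different matrix entries occupy disjoint ranges of powers of $s$. Hence the derivatives of the scalar function $\tilde K$ still span a space of dimension $d$.

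The function $\tilde K$ has a realization, polynomial in $y$, with characteristic polynomial $\tilde a=(s+1)^{\nu p+\nu pp'}\chi_0$. So $\tilde K=\tilde b/\tilde a$ is a scalar family. It satisfies (H) with $n_0=0$, since $\tilde a$ is Hurwitz at $y_0$.

For a scalar plant $v/u$, form $G=G_0+h'(v/u)h^{\mathsf T}$ by series and parallel connection. The rank-one determinant identity gives $\chi=u\tilde a+v\tilde b$. The order of $G$ exceeds that of $v/u$ by a constant. Theorem 1(b) now gives the lower bound in (5.3). □

## 6. Weighted $H_\infty$- or $H_2$-norm minimization

We return to scalar systems. Let $W=n_W/d_W$ be a proper weight with $d_W$ Hurwitz, strictly proper in the $H_2$ case, and put $M=N+\deg d_W$. Let $J$ be the $H_\infty$- or $H_2$-norm of $W/(1+GK)$. As in Vidyasagar (2001), the cost is $J/(1+J)$ for a stable loop and $1$ otherwise.

The P-dimension is the largest $m$ for which there are $G_i\in X_n$ and $c_i\in[0,1]$, $i\le m$, such that the family realizes all $2^m$ patterns of the conditions "the cost for $G_i$ is less than $c_i$".

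**Theorem 5.** *For every family, the P-dimension is at most*

$$\min\{l\lambda(4e\beta D),\ (2q+1)\lambda(4eD)\},$$

*where $D=4M$ for the $H_\infty$-norm and $D=N+M+2$ for the $H_2$-norm. For a fixed regular family and a fixed weight, it equals $d(\lg n+\lg\lg n)+O(1)$ in both cases.*

**Proof.** The threshold $c=1$ tests stability, so the P-dimension is at least $\text{VC-dim}(\mathcal G_n)$. This threshold is covered by Lemma 3, and $c=0$ cannot occur in a shattered set. By Lemma 2 and Theorem 1, it suffices to show that

$$E=\{K:\ K\text{ stabilizes }G\text{ and }J<\gamma\}$$

is $D$-guarded for $0<\gamma<\infty$. Fix a finite set $F$, and pad $G$ to order $n$ as in Lemma 3. The weighted sensitivity is $\nu/\rho$, where $\nu=n_Wua$ and $\rho=d_W\chi$ are linear in $z$ and have degree at most $M$ in $s$.

*The $H_\infty$-norm.* Define $p(x)$ by $p(\omega^2)=\gamma^2|\rho(j\omega)|^2-|\nu(j\omega)|^2$. It has degree at most $M$, and its coefficients are quadratic in $z$. Call such a polynomial *positive* if $\inf_{x\ge0}p(x)/(1+x^M)>0$. Then $K\in E$ exactly when $\chi$ is Hurwitz and $p$ is positive.

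For small $\eta>0$, the polynomial $\tilde p=p-\eta(1+x^M)$ is positive for the same members of $F$ as $p$. Put

$$\pi=\tilde p(0)\operatorname{Res}(\tilde p,\tilde p'),$$

using the Sylvester determinant for degrees $M$ and $M-1$. Its degree in $z$ is at most $4M$. For each $z$ it is a nonzero polynomial in $\eta$, because the zeros of $1+x^M$ are simple and nonzero. So $\eta$ can be chosen with $\pi\ne0$ on $F$.

Where $\pi\ne0$, the polynomial $\tilde p$ has degree $M$ and only simple, nonzero zeros. Its number of positive zeros and the sign of its leading coefficient are therefore constant on each component, and so is its positivity. On a component where $\tilde p$ is positive, so is $p$. There $\chi$ has degree $N$ and no imaginary zero, so stability is constant too. Thus $E$ is $4M$-guarded.

*The $H_2$-norm.* Now $\deg\nu<M$. The equation

$$\xi(s)\rho(-s)+\xi(-s)\rho(s)=\nu(s)\nu(-s),\qquad\deg\xi<M,$$

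is a linear system of size $M$ in the coefficients of $\xi$. For a stable loop it is nonsingular, since $\rho(s)$ and $\rho(-s)$ are coprime. Dividing by $\rho(s)\rho(-s)$ and integrating along the imaginary axis gives the classical formula $J^2=\xi_{M-1}/\rho_M$. By Cramer's rule, $J^2=A(z)/B(z)$, where $A$ and $B$ have degree at most $M+1$ and $B\ne0$ for stable loops.

Decrease $\gamma$ slightly, without changing $E\cap F$, so that $J\ne\gamma$ for the stabilizing members of $F$. Choose $\eta'$ so that $\gamma^2B-A-\eta'$ has no zero in $F$ and has the sign of $\gamma^2B-A$ at those members. Multiply this polynomial by the one from Lemma 3. The product has degree at most $N+M+2$.

On a component that contains a stabilizing member of $F$, every loop is stable. Hence $B(\gamma^2B-A-\eta')$ has constant sign there, and on $F$ this is the sign of $\gamma^2-J^2$. The other components contain no member of $E\cap F$. □

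## 7. Sample complexity considerations

A lower bound on the VC-dimension shows only that uniform convergence can be slow. A synthesis algorithm need not estimate the performance of every controller, and it might benefit from returning a controller outside the family. In this section it is shown that neither freedom removes the factor $d\lg n$, as long as the order of the output is bounded.

For a probability measure $P$ on the scalar plants $X_n$, let $f_P(K)$ be the probability that $K$ fails to stabilize a random plant. Consider a possibly randomized algorithm that sees only $m$ i.i.d. plants and returns a controller $\hat K$ of order at most $Q$. Call it *$(\varepsilon,\delta)$-accurate* if, for every $P$,

$$f_P(\hat K)\le\inf_{y\in Y}f_P(K(y))+\varepsilon$$

with probability at least $1-\delta$.

**Theorem 6.** *Let $0<\varepsilon\le1/48$, $0<\delta\le1/8$ and $Q\ge q$.*

(a) *Assume* (H), *let $n\ge n_0+12$, and put $V=d\lfloor\lambda(n-n_0-10)\rfloor$. Every $(\varepsilon,\delta)$-accurate algorithm has*

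$$m\ge\frac{1}{2304\,\varepsilon^2}\max\Big\{\frac V2,\ \ln\frac1{4\delta}\Big\}.$$

(b) *For a regular family, and all $n$ beyond a threshold depending only on the family, the least possible $m$ is*

$$\Theta\Big(\frac{d\lg n+\ln(1/\delta)}{\varepsilon^2}\Big),$$

*with absolute implied constants.*

**Remarks.** The bound does not depend on $Q$, although the hard distributions do. The comparison is with the infimum over all of $Y$. There is thus no conflict with Algorithm 1 of Vidyasagar (2001), which is allowed to overlook a set of controllers of small measure. The statistical part of the proof is Assouad's standard method (see Tsybakov, 2009, Ch. 2), made applicable by Lemma 6(b).

**Proof.** (a) Put $\mu=V/d$ and choose an integer $R>Q/\varepsilon$. Apply Lemma 6(b) to each coordinate and each set in (4.1), and number these choices $i=1,\dots,V$. All the resulting plants have order at most $n_0+2^\mu/\mu+10\le n$.

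For $c\in\{0,1\}$, let $P_i^c$ be the law of the plant $G_k^c$ of choice $i$, with $k$ uniform. Let $f_i^c(K)$ be the failure probability under $P_i^c$. Every controller of order at most $Q$ satisfies

$$f_i^0(K)+f_i^1(K)\ge1-Q/R\ge1-\varepsilon. \tag{7.1}$$

For each $\sigma\in\{0,1\}^V$, some controller in the family has $f_i^{\sigma_i}=0$ for all $i$.

Put $\gamma=24\varepsilon\le\frac12$ and

$$P_\sigma=\frac1V\sum_{i=1}^V\Big[\frac{1+\gamma}2P_i^{\sigma_i}+\frac{1-\gamma}2P_i^{1-\sigma_i}\Big].$$

Under $P_\sigma$, the infimum over the family is at most $(1-\gamma)/2$. Let $\hat\sigma_i$ be a value of $c$ that minimizes $f_i^c(\hat K)$, and let $\rho$ be the fraction of indices with $\hat\sigma_i\ne\sigma_i$. At each such index, (7.1) gives $f_i^{\sigma_i}(\hat K)\ge(1-\varepsilon)/2$. Hence

$$f_{P_\sigma}(\hat K)=\frac1V\sum_i\Big[\frac{1-\gamma}2(f_i^0+f_i^1)+\gamma f_i^{\sigma_i}\Big]\ge\frac{(1-\varepsilon)(1-\gamma+\gamma\rho)}2\ge\frac{1-\gamma+\gamma\rho-\varepsilon}2.$$

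Success therefore forces $\rho\le3\varepsilon/\gamma=\frac18$. In particular, $\mathbb E\rho\le\frac18+\delta\le\frac14$ for every $\sigma$.

Suppose $\sigma$ and $\sigma'$ differ in $k$ places. Revealing which component of the mixture produced a plant can only increase relative entropy, so

$$\mathrm{KL}(P_\sigma^m\,\|\,P_{\sigma'}^m)\le\frac{mk}V\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4mk\gamma^2}V.$$

For $k=1$, Pinsker's inequality bounds the total variation distance by $\sqrt{2m\gamma^2/V}$. Averaging the error probability of each $\hat\sigma_i$ over $\sigma$ gives

$$\tfrac14\ge\tfrac12\Big(1-\sqrt{2m\gamma^2/V}\Big),$$

so $m\ge V/(8\gamma^2)$.

For $k=V$, the algorithm distinguishes $\sigma$ from $\sigma'$ with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality, their sum is at least $\frac12e^{-\mathrm{KL}}$. Thus $m\ge\ln(1/(4\delta))/(4\gamma^2)$. Since $4\gamma^2=2304\varepsilon^2$, this proves (a).

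(b) There is an absolute constant $C$ such that, for a class of VC-dimension $V'$, any sample of size at least $C(V'+\ln(1/\delta))/\varepsilon^2$ makes all empirical means accurate to $\varepsilon/2$ with probability at least $1-\delta$ (Talagrand, 1994; Li, Long, & Srinivasan, 2001). Minimizing the empirical failure rate over $Y$ is then $(\varepsilon,\delta)$-accurate. By Theorem 1(c) and (2.1), both $\text{VC-dim}(\mathcal G_n)$ and $V$ lie between $\frac12d\lg n$ and $2d\lg n$ for large $n$. □

## 8. Conclusions

For every regular controller family, each independent parameter contributes $\lg n+\lg\lg n$ to the VC-dimension of stabilizing plants of order at most $n$, up to a constant depending on the family. The same holds for multivariable stabilization and for the scalar weighted $H_\infty$ and $H_2$ problems. In scalar stabilization, the resulting sample size is optimal in order, for large $n$, among algorithms with output of bounded order.

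Some questions remain open. The additive constant in (5.3) has not been identified. The quantity $V^*$ has been determined asymptotically only for $q\le n$. Finally, Theorem 6 does not cover algorithms whose output order may grow without bound as a function of the observed plants.
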